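# A Dimension-Free Limit Theorem for Heteroscedastic Regression with Gaussian Covariates, and Empirical Likelihood Tests with Dense Coefficients

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper studies linear regression when the error distribution is an unknown function of all $p$ predictors. The observations are independent and identically distributed and the covariates are Gaussian. The errors have six moments and a conditional density that obeys mild upper and lower bounds. The variance function needs no smoothness or index structure, and $p$ is unrestricted. We show that the self-normalized score vector and the remaining part of the Gram matrix are within $Cn^{-1/2}$ in total variation of a normal vector and an independent Wishart matrix, with $C$ free of $p$. We also show that the least squares statistics are contiguous with respect to those of the homoscedastic Gaussian linear model, even if the mean is misspecified. Consider any method computed from these statistics, such as LASSO, SCAD or best subset selection. Every statement about it that holds with probability tending to one in the Gaussian model therefore remains true. As an application, we prove Wilks' theorem and derive the local power of an empirical likelihood test built from null-restricted LASSO residuals when $p\ge n$. It requires bounded variances and an $\ell_1$-accurate regression of the tested covariate on the others, but no sparsity of the regression coefficients and no sample splitting.

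# 1 Introduction

The sharpest results in high dimensional regression are proved for Gaussian covariates and errors independent of them. Examples are the threshold for support recovery (Wainwright, 2009), the exact risk of the LASSO (Bayati and Montanari, 2012), and inference when no consistent estimator exists (Bellec and Zhang, 2023; Celentano et al., 2023). Extensions let the response depend on one or finitely many linear indices (Thrampoulidis et al., 2015; Montanari and Saeed, 2022; Bellec, 2025). They do not cover an error variance that is an arbitrary function of all the predictors.

Results that do allow such heteroscedasticity cover other regimes. Belloni et al. (2014) and Dezeure et al. (2017) assume that the coefficient vector is very sparse. Sparsity is also assumed in the recent work of Voltarelli and Oliveira (2026) and Zhou and Zhang (2026). Cattaneo et al. (2018) and Jochmans (2022) allow dense coefficients but need $p<n$.

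Our starting point is Wang et al. (2018). They proved Wilks' theorem for empirical likelihood (EL) tests under heteroscedasticity when the number $s$ of nonzero coefficients satisfies $s\log p=o(\sqrt n)$. Their variance formulas involve the errors through $\mathrm E(\epsilon^2\mathbf X\mathbf X^\intercal)$, $\mathrm E(\epsilon^3\mathbf X)$ and $\mathrm{Var}(\epsilon^2)$. These formulas come from linearizing the estimators. It is natural to ask what else heteroscedasticity can do when no linearization is available.

This paper answers the question for every method computed from the least squares statistics $(\mathbb X^\intercal\mathbb X,\mathbb X^\intercal\mathbb Y,\mathbb Y^\intercal\mathbb Y)$. We assume Gaussian covariates, six error moments and mild bounds on the conditional error density. The following results then hold for any $p$ and any coefficient vector.

1. The three quantities above and the average error variance determine the effect of the errors on these statistics, up to $Cn^{-1/2}$ in total variation.
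2. Every statement about these statistics that holds with probability tending to one under homoscedastic Gaussian errors remains true.
3. After the error vector is normalized to unit length, heteroscedasticity is asymptotically equivalent to changing the covariance of one row of the rotated design matrix.

We use these results to remove the sparsity condition on the coefficients from the EL test. The regression of the tested covariate on the others must be known or accurately estimated. Tests that tolerate dense coefficients were given by Zhu and Bradic (2018), who also allow certain forms of heteroscedasticity, and by Shah and Bühlmann (2023). We borrow from that work the null-restricted fit and the use of its optimality constraints. The usual argument for such tests conditions on the residuals. It needs the noise in the tested covariate to stay centered given the errors, which generally fails when the variance depends on that covariate.

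To our knowledge, a total variation approximation of this kind with no condition on the dimension is new. The central limit theorem of Chernozhukov et al. (2017) concerns special classes of sets and restricts $\log p$. Approximating a Gram matrix by a Gaussian matrix in total variation needs roughly $p^3=o(n)$ (Bubeck and Ganguly, 2018). Our proof uses Lindeberg replacement with moment matching, as in Tao and Vu (2012). It extracts a smooth mixture component, as in Bally and Caramellino (2016). It also averages over the orthogonal group, in the spirit of the analysis of Kac's model by Carlen et al. (2003). The new ingredients are a dimension-free smoothing inequality for Wishart convolutions and a replacement scheme that moves the errors onto one auxiliary row.

Section 2 gives the setup, and Section 3 states the limit theorems. Section 4 applies them to EL, and Section 5 discusses limitations. The assumptions are collected in Appendix A and all proofs are in Appendix B.

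# 2 Basic setup and notations

Consider the model
$$\mathbb Y=\mathbb X\boldsymbol\beta^0+\boldsymbol\epsilon, \tag{2.1}$$
where $\mathbb X\in\mathbb R^{n\times p}$ has rows $\mathbf X_i^\intercal$ and columns $\mathbb X_j$. The pairs $(\mathbf X_i,\epsilon_i)$ are independent and identically distributed (IID) copies of $(\mathbf X,\epsilon)$, with $\mathbf X\sim N(\mathbf 0,\boldsymbol\Sigma)$ and $\boldsymbol\Sigma$ nonsingular. We call (2.1) the *heteroscedastic linear model* if $\mathrm E(\epsilon|\mathbf X)=0$. Define
$$\sigma^2=\mathrm E\epsilon^2,\qquad \boldsymbol\Theta=\mathrm E(\epsilon^2\mathbf X\mathbf X^\intercal),\qquad \boldsymbol\varpi=\mathrm E(\epsilon^3\mathbf X),\qquad \kappa=\mathrm{Var}(\epsilon^2).$$
We write $\mathrm P_0$ for the *homoscedastic Gaussian model*. It has the same $\boldsymbol\Sigma$ and $\boldsymbol\beta^0$, and $\epsilon\sim N(0,\sigma^2)$ is independent of $\mathbf X$.

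Let $\mathbf V_i=(\mathbf X_i^\intercal,\epsilon_i)^\intercal$ and $\mathbf G=\sum_{i=1}^n\mathbf V_i\mathbf V_i^\intercal$. For given $\boldsymbol\beta^0$, the least squares statistics are a one-to-one linear function of $\mathbf G$.

Put $\boldsymbol\Delta=\sigma^{-2}\boldsymbol\Sigma^{-1/2}\boldsymbol\Theta\boldsymbol\Sigma^{-1/2}-\mathbf I$ and $\mathbf Z=\boldsymbol\Sigma^{-1/2}\mathbf X$. Then $\|\boldsymbol\Delta\|_F^2=\mathrm{Cov}(\epsilon^2/\sigma^2,\mathbf Z^\intercal\boldsymbol\Delta\mathbf Z)$. The Cauchy–Schwarz and Bessel inequalities give
$$\|\boldsymbol\Delta\|_F^2\le 2\kappa/\sigma^4,\qquad \|\boldsymbol\Sigma^{-1/2}\boldsymbol\varpi\|_2^2\le \mathrm E\epsilon^6. \tag{2.2}$$

We write $d_{TV}$ for total variation distance and $\mathcal L(\cdot)$ for a law. The Wishart law $W_p(m,\boldsymbol\Sigma)$ may be singular. The subscript $\setminus j$ deletes the $j$-th component. All parameters, including $p$, may change with $n$. The letters $c,C$ denote positive constants that depend only on the constants in the assumptions.

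# 3 Asymptotic properties of least squares based methods under heteroscedasticity

All results in this section use Assumption 1 in Appendix A. It asks for six error moments, a logarithmic moment bound on the conditional error density, and a lower bound on that density near zero for most values of $\mathbf X$.

## 3.1 A four moment theorem

**Theorem 1.** *Consider two models (2.1) that satisfy Assumption 1 and in which $(\mathbf X,\epsilon)$ has the same joint moments of orders two and four. Their Gram matrices satisfy*
$$d_{TV}\{\mathcal L(\mathbf G),\mathcal L(\mathbf G')\}\le Cn^{-1/2}\qquad\text{for all } n \text{ and } p.$$
*In particular, this holds for two heteroscedastic linear models that satisfy Assumption 1 and share $(\boldsymbol\Sigma,\sigma^2,\boldsymbol\Theta,\boldsymbol\varpi,\kappa)$.*

Hence no other feature of the errors can affect the limiting distribution of a least squares based method.

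## 3.2 Transfer from the homoscedastic Gaussian model

**Theorem 2.** *Suppose that Assumption 1 holds and $\mathrm E(\epsilon\mathbf X)=\mathbf 0$. For any sequence of dimensions and any measurable sets $B_n$,*
$$\mathrm P_0(\mathbf G\in B_n)\to0\quad\Longrightarrow\quad \mathrm P(\mathbf G\in B_n)\to0.$$
*The same holds jointly for the Gram matrices of a fixed number of disjoint nonrandom folds whose sizes tend to infinity.*

The condition $\mathrm E(\epsilon\mathbf X)=\mathbf 0$ only says that $\boldsymbol\beta^0$ is the best linear predictor. The conditional mean may be nonlinear.

**Remark 1.** Theorem 2 transfers every $o_p$ and $O_p$ statement about a function of $\mathbf G$. The function need not be continuous. This covers convex and nonconvex penalized least squares, forward selection, best subset selection, and their versions tuned by $K$-fold cross-validation. A limit in probability of the estimation error or the false discovery proportion, or a support recovery threshold, carries over with the same constants. For example, the Gaussian-noise results of Wainwright (2009) on support recovery and of Bayati and Montanari (2012) on LASSO risk hold under the conditions of Theorem 2, with convergence in probability.

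## 3.3 The limiting distribution

Contiguity does not preserve limiting distributions, so inference needs more. Define
$$\boldsymbol\zeta=\mathbb X^\intercal\boldsymbol\epsilon/\|\boldsymbol\epsilon\|_2,\qquad \mathbf W=\mathbb X^\intercal\mathbb X-\boldsymbol\zeta\boldsymbol\zeta^\intercal. \tag{3.1}$$
Rotate the sample so that $\boldsymbol\epsilon$ lies on the first axis. Then $\boldsymbol\zeta$ is the first row of the design, and $\mathbf W$ is the Gram matrix of the other rows. Together with $\|\boldsymbol\epsilon\|_2$, they determine $\mathbf G$.

**Theorem 3.** *In the heteroscedastic linear model under Assumption 1,*
$$d_{TV}\big\{\mathcal L(\boldsymbol\zeta,\mathbf W),\ N(\mathbf 0,\boldsymbol\Theta/\sigma^2)\otimes W_p(n-1,\boldsymbol\Sigma)\big\}\le Cn^{-1/2}\qquad\text{for all } n \text{ and } p.$$

This extends the normal limit behind White's (1980) sandwich formula to all dimensions and all measurable sets.

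**Remark 2.** Gaussian covariates cannot be replaced by general sub-Gaussian ones. Let $\mathbf X=R\mathbf Z$, where $\mathbf Z\sim N(\mathbf 0,\mathbf I)$ and $R^2$ independently equals $1/2$ or $3/2$ with equal probability. Let the errors be conditionally normal, with variance $1/2$ if $\|\mathbf X\|_2^2\le p$ and $3/2$ otherwise. As $n,p\to\infty$, the ratio $\|\boldsymbol\zeta\|_2^2/p$ tends to $5/4$. For the same design with independent errors it tends to $1$.

# 4 EL based approaches

Fix $j$ and write $X_{ij}=\mathbf X_{i,\setminus j}^\intercal\mathbf w^0+\eta_i$, where $\eta_i\sim N(0,\tau^2)$ is independent of $\mathbf X_{i,\setminus j}$. For a hypothesized value $\beta_j$, let $\hat{\boldsymbol\alpha}(\beta_j)$ be the minimizer of smallest norm of
$$\tfrac12\|\mathbb Y-\mathbb X_j\beta_j-\mathbb X_{\setminus j}\boldsymbol\alpha\|_2^2+\mathrm{pen}(\boldsymbol\alpha). \tag{4.1}$$
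Let $\mathbf r(\beta_j)$ be its residual vector, and put $\mathbf r=\mathbf r(\beta_j^0)$. Given an estimator $\hat{\mathbf w}$ of $\mathbf w^0$, define
$$m_i(\beta_j)=(X_{ij}-\mathbf X_{i,\setminus j}^\intercal\hat{\mathbf w})\,r_i(\beta_j),$$
$$\mathrm{EL}_n(\beta_j)=\max\Big\{\prod_{i=1}^n np_i:\ p_i>0,\ \sum_i p_i=1,\ \sum_i p_im_i(\beta_j)=0\Big\}.$$
This is the statistic of Wang et al. (2018, Section 4.1), except that the nuisance coefficients are fitted under the hypothesis. Let
$$\vartheta_j=\frac{\mathrm E(\eta_1^2\epsilon_1^2)}{\tau^2\sigma^2},\qquad \hat\rho=\frac{\boldsymbol\epsilon^\intercal\mathbf r}{\|\boldsymbol\epsilon\|_2\|\mathbf r\|_2}.$$
A consistent fit has $\hat\rho\to1$. We do not require this.

## 4.1 EL method based on a general convex penalty

Assumption 2 in Appendix A requires bounded and nondegenerate variances and a convex penalty. It also requires that, under $\mathrm P_0$, the residual sum of squares is of order $n$ and the prediction error is $o_p(n)$. It holds for ridge regression and the elastic net when $p=O(n)$ and $\boldsymbol\Sigma$ has bounded norm.

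**Theorem 4.** *Consider the heteroscedastic linear model under Assumptions 1 and 2, with $\hat{\mathbf w}=\mathbf w^0$. There is a nonrandom sequence $\rho_n\in[-1,1]$ such that $\hat\rho-\rho_n\xrightarrow{p}0$ under both $\mathrm P$ and $\mathrm P_0$. With $v_n=1+\rho_n^2(\vartheta_j-1)$,*
$$\frac{\boldsymbol\eta^\intercal\mathbf r}{\tau\|\mathbf r\|_2\sqrt{v_n}}\xrightarrow{d}N(0,1),\qquad \frac{\sum_i\eta_i^2r_i^2}{\tau^2\|\mathbf r\|_2^2\,v_n}\xrightarrow{p}1. \tag{4.2}$$
*For each fixed $t$, the distribution function of $-2\log\mathrm{EL}_n(\beta_j^0-t/\sqrt n)$ differs uniformly by $o(1)$ from that of the $\chi_1^2$ law with noncentrality*
$$t^2\tau^2\rho_n^2/(\sigma^2v_n). \tag{4.3}$$
*In particular, $-2\log\mathrm{EL}_n(\beta_j^0)\xrightarrow{d}\chi_1^2$.*

The homoscedastic score test takes $v_n$ to be $1$, whereas EL estimates it implicitly. When $\rho_n\to1$, (4.3) agrees with the asymptotic variance $\sigma^2\vartheta_j/\tau^2$ in Proposition 1 of Wang et al. (2018).

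## 4.2 EL method based on the LASSO

For the LASSO, neither $\mathbf w^0$ nor $\boldsymbol\Sigma$ needs to be known.

**Theorem 5.** *Consider the heteroscedastic linear model under Assumptions 1 and 2(1), with $p\ge n$ and $\max_k\Sigma_{kk}\le C$. Let $\mathrm{pen}(\boldsymbol\alpha)=n\lambda\|\boldsymbol\alpha\|_1$ with nonrandom $\lambda\asymp\sqrt{\log p/n}$. Suppose that*
$$\|\hat{\mathbf w}-\mathbf w^0\|_1=o_p(1/\sqrt{\log p}). \tag{4.4}$$
*Then all conclusions of Theorem 4 hold, and $\liminf\rho_n>0$.*

The test is therefore asymptotically exact and has nontrivial power at distance $n^{-1/2}$, even if every coefficient is nonzero.

**Remark 3.** Condition (4.4) is Assumption 1(2) of Wang et al. (2018) for the single index $j$. The nodewise LASSO satisfies it when $\|\mathbf w^0\|_0\log p=o(\sqrt n)$ and the smallest eigenvalue of $\boldsymbol\Sigma$ is bounded below (van de Geer et al., 2014). Their conditions on the sparsity and estimation error of $\boldsymbol\beta^0$ are not needed. In exchange, we assume IID sampling, Gaussian covariates and a conditional error density.

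# 5 Discussion

With Gaussian covariates and under Assumption 1, heteroscedasticity leaves all limits in probability of least squares based methods unchanged. Its effect on limiting distributions passes only through fourth moments. The self-studentization of EL continues to work when the nuisance fit is inconsistent.

The results have several limitations. Assumption 1 excludes discrete errors. Theorem 2 does not by itself transfer expectations of unbounded losses. Methods that are not functions of Gram matrices, such as quantile regression, are not covered. Our Wilks theorem concerns null-restricted convex fits with nonrandom tuning. We report no numerical study, and the constants in our bounds have not been optimized.

# A Technical assumptions

**Assumption 1.** *The pairs $(\mathbf X_i,\epsilon_i)$ are IID, $\mathbf X\sim N(\mathbf 0,\boldsymbol\Sigma)$, and $\epsilon/\sigma$ has a conditional density $f(\cdot|\mathbf X)$. The following hold with constants that do not depend on $n$ or $p$.*

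*(1) $\mathrm E(\epsilon/\sigma)^6\le C$ and $\mathrm E\log_+^3f(\epsilon/\sigma|\mathbf X)\le C$.*

*(2) For each $\delta>0$ there is $c_\delta>0$ such that $\mathrm P\{\inf_{|z|\le c_\delta}f(z|\mathbf X)\ge c_\delta\}\ge1-\delta$.*

**Remark 4.** Let $\epsilon=\sigma s(\mathbf X)\xi$, with $s>0$ almost surely and $\mathrm Es^2(\mathbf X)=1$. Let $\xi$ be independent of $\mathbf X$, with mean zero, variance one and six moments. Let its density be fixed, bounded, and bounded below near zero. Then Assumption 1 holds whenever $\mathrm Es^6(\mathbf X)+\mathrm E\log_+^3\{1/s(\mathbf X)\}\le C$. This includes every measurable variance function that is bounded above and below.

By hypercontractivity and the inequality of Carbery and Wright (2001), it also includes the absolute value of any normalized polynomial of bounded degree. Both heteroscedastic simulation designs of Wang et al. (2018) have this form.

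**Assumption 2.** *(1) $\sigma^2\ge c$, $\tau^2\ge c$, $\mathrm{Var}(Y_1)\le C$ and $\Sigma_{jj}\le C$.*

*(2) The penalty is nonrandom, finite, convex and nonnegative, $\mathrm{pen}(\mathbf 0)=0$, and the minimum of (4.1) is always attained.*

*(3) Under $\mathrm P_0$, $n/\|\mathbf r\|_2^2=O_p(1)$ and $\|\boldsymbol\Sigma_{\setminus j,\setminus j}^{1/2}\{\hat{\boldsymbol\alpha}(\beta_j^0)-\boldsymbol\beta^0_{\setminus j}\}\|_2^2=o_p(n)$.*

**Remark 5.** Assume (1), $p=O(n)$ and $\|\boldsymbol\Sigma\|_{op}\le C$. Let the penalty be $n\lambda\|\boldsymbol\alpha\|_2^2/2$, with $\lambda>0$ fixed, plus any finite nonnegative convex function that vanishes at zero. The optimality conditions give $\|\hat{\boldsymbol\alpha}\|_2\le\|\mathbb X_{\setminus j}\|_{op}\|\mathbf r\|_2/(n\lambda)$. Hence $\|\hat{\boldsymbol\alpha}\|_2=O_p(1)$ and $\|\mathbb Y-\mathbb X_j\beta_j^0\|_2=O_p(\|\mathbf r\|_2)$, so (3) holds.

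# B Proofs

In Sections B.1–B.4 we take $\boldsymbol\Sigma=\mathbf I$ and $\sigma=1$, after a linear change of coordinates. We may assume that $n$ is large. Let $P$ be the law of $\mathbf V_1$. Let $\gamma_q$ be the standard normal law on $\mathbb R^q$, and put $\gamma=\gamma_{p+1}$.

For a signed measure $\mu$ on vectors, $[\mu]$ denotes its image under $\mathbf v\mapsto\mathbf v\mathbf v^\intercal$. For a vector, $[\mathbf v]$ denotes the point mass at $\mathbf v\mathbf v^\intercal$. **Products of measures on matrices are convolutions**, and $\|\cdot\|$ is the total variation norm, which is submultiplicative. Put $\omega=[\gamma]$. Then $\mathcal L(\mathbf G)=[P]^n$, and $\omega^n$ is the Wishart law.

A signed measure on matrices has *order $d$* if it integrates every polynomial of degree less than $d$ to zero. Orders add under convolution. For a function $F$ on a probability space, let
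$$\mathcal E_d(F)=\mathrm E\{|F|\log^d(e+|F|)\}.$$
Assumption 1(1) gives $\mathcal E_3(dP/d\gamma)\le C$.

We use the following standard facts about the Hermite expansion $g=\sum_kg_k$ by degree (Janson, 1997).

- Hypercontractivity gives $\sum_k\rho^k\|g_k\|_2^2\le\|g\|_{1+\rho}^2$ for $0\le\rho\le1$.
- All finite $L^q$ norms of Gaussian polynomials of bounded degree are equivalent, with dimension-free constants.
- Let $V,V'$ be standard normal vectors that are jointly normal, with cross-covariance of operator norm $\rho$. Then $|\mathrm Eg(V)g(V')|\le\sum_k\rho^k\|g_k\|_2^2$.

## B.1 A smoothing inequality

**Lemma 1.** *Let $d\in\{1,2,3\}$. Let $M$ have order $d$ and density $F$ with respect to $\omega^b$. In every dimension, and for every $N\ge1$,*
$$\|M\omega^N\|\le C_b\{1+\mathcal E_d(F)\}N^{-d/2}.$$
*If $d=2$ and $\mathcal E_3(F)\le C$, then $M\omega^N=M_1+M_2$, where $\|dM_1/d\omega^{b+N}\|_2\le C_bN^{-1}$ and $\|M_2\|\le C_bN^{-3/2}$.*

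*Proof.* Let $\mathbb V$ be a standard normal matrix with $b+N$ rows, and let $V$ consist of its first $b$ rows. For a function $g$ of $V$, let $\Pi g$ be its average over $\mathbb V\mapsto O\mathbb V$, where $O$ is a Haar orthogonal matrix. The operator $\Pi$ is a contraction in $L^1$ and an orthogonal projection in $L^2$. Let $R$ be the operator norm of the leading $b\times b$ block of $O$. Then
$$\|\Pi g\|_2^2=\langle g,\Pi g\rangle\le\sum_k\mathrm E(R^k)\|g_k\|_2^2. \tag{B.1}$$
The variable $\sqrt NR$ is sub-Gaussian, with a constant that depends only on $b$.

First take $g=1_B/\mathrm P(B)$, and put $L=\log\{e/\mathrm P(B)\}$. Hypercontractivity gives $\sum_k\rho^k\|g_k\|_2^2\le e^{2L\rho}$. Using this also at $\rho=1/L$, we obtain
$$\|g_k\|_2^2\le e^2L^k,\qquad \sum_{k\ge2d}\rho^k\|g_k\|_2^2\le e^2(L\rho)^{2d}e^{2L\rho}.$$
In particular, $\|\Pi g_k\|_2\le C_b(L/\sqrt N)^{k/2}$ for $k\le5$. We claim that
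$$\Big\|\Pi\Big(g-\sum_{k<2d}g_k\Big)\Big\|_1\le C_b(L/\sqrt N)^d. \tag{B.2}$$
If $L\le\sqrt N$, this follows from (B.1) and the preceding bound with $\rho=R$. If $L>\sqrt N$, the left side is at most $1+\sum_{k<2d}\|\Pi g_k\|_2$, which again gives (B.2).

Now take $g(V)=F(V^\intercal V)$. The measure $M\omega^N$ is the image under the Gram map of the signed density $\Pi g$. Write
$$g=\int_0^\infty(1\{g>t\}-1\{g<-t\})\,dt.$$
Let $a(t)$ be the probability of either level set. Then
$$\int_0^\infty a(t)\log^d\{e/a(t)\}\,dt\le C\{1+\mathcal E_d(F)\}.$$
Indeed, the logarithm is at most $4\log(e+t)$ where $a(t)\ge(e+t)^{-3}$. Elsewhere the integrand is at most $C(e+t)^{-3/2}$. Integrating (B.2) therefore gives
$$\Big\|\Pi\Big(g-\sum_{k<2d}g_k\Big)\Big\|_1\le C_b\{1+\mathcal E_d(F)\}N^{-d/2}. \tag{B.3}$$
Here $\mathcal E_d(F)<\infty$ makes $g$ integrable against polynomials of degree $2d$, which justifies the projections and the interchange of integrals.

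Each $g_k$ is a polynomial invariant under orthogonal transformations of the $b$ rows. It is therefore a polynomial of degree at most $k/2$ in $V^\intercal V$ (Weyl, 1939). Since $M$ has order $d$, we have $\|g_k\|_2^2=\mathrm E(gg_k)=0$ for $k<2d$. This proves the first claim.

For the second claim, $g_4$ is the only nonzero component of degree below six. Let $M_1$ be the image of $\Pi g_4$. Integrating the bound on $\|\Pi g_4\|_2$ over level sets controls $M_1$, and (B.3) with $d=3$ controls $M_2$. ∎

Call $M$ *tame with $b$ rows* if $M\omega^k$ has a density $F$ with respect to $\omega^{b+k}$, with $b$, $k$ and $\mathcal E_3(F)$ all at most $C$. The function $\Phi(x)=x\log^3(e+x)$ is convex and satisfies $\Phi(xy)\le8\Phi(x)\Phi(y)$. By Jensen's inequality, tameness is preserved under bounded products. It is also preserved under bounded linear combinations of measures with equal numbers of rows. A tame measure of order $d\le3$ satisfies $\|M\omega^N\|\le CN^{-d/2}$.

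We also need rows whose last coordinate is fixed:
$$[k\gamma_p\otimes\delta_t]\ \text{ is tame with one row if } \mathcal E_3(k)\le C \text{ and } t\in\{0,1\}. \tag{B.4}$$
To see this, append one standard normal row. If $k=1$, the law of the Gram matrix depends on the last column only through its squared norm $T$. Its density with respect to $\omega^2$ is therefore the ratio $J(T)$ of the densities of $t+\chi_1^2$ and $\chi_2^2$. This ratio is at most $2(T-t)^{-1/2}$ for $T>t$.

For general $k$, the density is $J(T)$ times the conditional mean of $k(\mathbf X)$ given the Gram matrix, computed in the model with $k=1$. By Jensen's inequality, its $\mathcal E_3$ value is at most $\mathrm E[|k(\mathbf X)|\log^3\{e+J(T)|k(\mathbf X)|\}]$. This is bounded, because $T\sim t+\chi_1^2$ is independent of $\mathbf X$ in that model.

## B.2 Extracting Gaussian observations

**Lemma 2.** *Under Assumption 1, there are a constant $\pi_0\in(0,1/2)$ and a probability measure $Q\ge\pi_0\gamma$ with $\mathcal E_3(dQ/d\gamma)\le C$ such that the following hold. The mixture $\pi_0\gamma+(1-\pi_0)Q$ has the same second and fourth moments as $P$. For $m\sim\mathrm{Bin}(n,1-\pi_0)$,*
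$$\big\|[P]^n-\mathrm E([Q]^m\omega^{n-m})\big\|\le Cn^{-1/2}.$$

*Proof.* Let $\delta$ be a small absolute constant, and put $\gamma^s=\gamma_p\otimes N(0,s^2)$. By Assumption 1(2), we can fix $s>0$ and a set $B=-B$ such that $\gamma^s(B^c)\le\delta$ and $dP/d\gamma^s\ge c$ on $B$.

For polynomials $h$ of degree at most four, the Cauchy–Schwarz inequality and equivalence of norms give
$$\Big|\int_{B^c}h\,d\gamma^s\Big|\le C_0\sqrt\delta\int_B|h|\,d\gamma^s,$$
where $C_0$ is absolute. By the Hahn–Banach theorem, there is a function $u$ with $\|u\|_\infty\le C_0\sqrt\delta$ and $\int_Buh\,d\gamma^s=\int_{B^c}h\,d\gamma^s$ for all such $h$. We may take $u$ even. Then $g=(1+u)1_B$ is a probability density bounded by $2$. Moreover, $g-1$ is orthogonal to all polynomials of degree at most five, and $\|g-1\|_2\le(C_0+1)\sqrt\delta$.

Let $R_k$ be the operator norm of a $k\times k$ block of a Haar matrix of size $N$. Taking $1/4$-nets of the two unit spheres gives
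$$\mathrm ER_k^{6k}\le2^{6k}9^{2k}(6k/N)^{3k}.$$
The function $(g-1)^{\otimes k}$ has Hermite degrees at least $6k$. Expand $g^{\otimes N}$ and apply (B.1), after rescaling the last coordinate. For an absolute constant $C_1$,
$$\|[g\gamma^s]^N-[\gamma^s]^N\|\le\sum_{k=1}^N\binom Nk(\mathrm ER_k^{6k})^{1/2}\|g-1\|_2^k\le\sum_{k=1}^N\big(C_1\sqrt{\delta k/N}\big)^k.$$
If $C_1\sqrt\delta\le1/2$, this is at most $CN^{-1/2}$.

Write $P=c_1g\gamma^s+P'$ with $c_1>0$ and $0\le P'\le P$. Condition on the number of draws from the first component. The last bound shows that replacing $P$ by $c_1\gamma^s+P'$ changes $[P]^n$ by at most $Cn^{-1/2}$.

For a small constant $c_2>0$, there is a law $\nu$ with bounded, compactly supported density such that $c_2\gamma_1+(1-c_2)\nu$ has second moment $s^2$ and fourth moment $3s^4$. This holds because the required moments satisfy $m_4>m_2^2>0$. Let $\gamma'$ be the product of $\gamma_p$ with this mixture. Then $[\gamma']-[\gamma^s]$ has order three.

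Now pass to the law
$$\tilde P=(c_1/2)\gamma^s+(c_1/2)\gamma'+P'.$$
Replace the draws from the second component one at a time, smoothing with the draws from the first. Except with exponentially small probability, there are at least $cn$ of the latter. By Lemma 1, the total cost is at most $n\cdot Cn^{-3/2}$. Finally, take $\pi_0=c_1c_2/4$ and $Q=(\tilde P-\pi_0\gamma)/(1-\pi_0)$. ∎

From now on we condition on $m$. We assume $m\ge n/4$ and $n-m\ge\pi_0n/2$, which fails with exponentially small probability.

## B.3 Proofs of Theorems 1 and 2

*Proof of Theorem 1.* Apply Lemma 2 to both models with the same $\pi_0$. The difference $[Q]-[Q']$ is tame of order three. Telescoping gives
$$\|([Q]^m-[Q']^m)\omega^{n-m}\|\le m\|([Q]-[Q'])\omega^{n-m}\|\le Cn^{-1/2}.$$
In a heteroscedastic linear model, all moments that contain exactly one factor $\epsilon$ vanish. The other second and fourth moments are determined by $(\boldsymbol\Sigma,\sigma^2,\boldsymbol\Theta,\boldsymbol\varpi,\kappa)$. ∎

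*Proof of Theorem 2.* Here $D=[Q]-\omega$ has order two. Put $N=\lfloor\pi_0n/2\rfloor$, and let $l\le\iota N$ for a small constant $\iota\le1$. Expand
$$[Q]^l\omega^N=\sum_{k=0}^l\binom lkD^k\omega^{N+l-k}.$$
Give each factor $D$ its own factor $\omega^{\lfloor N/k\rfloor}$. By Lemma 1, the $k$-th term has norm at most $(e\iota N/k)^k(Ck/N)^k$. This is at most $2^{-k}$ if $\iota$ is small enough.

For fixed $k$, the second part of Lemma 1 splits this term into two measures. One has a density of $L^2(\omega^{N+l})$ norm at most $C_k$. The other has total variation norm at most $C_kN^{-1/2}$. Hence, for every $K$ and every measurable $0\le\varphi\le1$,
$$\int\varphi\,d([Q]^l\omega^N)\le C_K\Big(\int\varphi\,d\omega^{N+l}\Big)^{1/2}+C_KN^{-1/2}+2^{-K}.$$

The inequality persists when both laws are convolved with the same probability measure, since that measure can be absorbed into $\varphi$. Thus replacing $l$ factors $\omega$ by $[Q]$ gives a contiguous law, provided that $N$ factors $\omega$ remain. A bounded number of such steps leads from $\omega^n$ to $[Q]^m\omega^{n-m}$, uniformly in $m$. Lemma 2 now proves the first claim. The second follows because finite products of contiguous sequences are contiguous. ∎

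## B.4 Proof of Theorem 3

*Step 1: matching means and covariances.* Under $Q$, the covariates have standard normal second and fourth moments, and $\mathrm E_Q\epsilon^2=1$. The second and fourth moments that contain exactly one factor $\epsilon$ vanish. Also,
$$\mathrm E_Q(\epsilon^2\mathbf X\mathbf X^\intercal)=\mathbf I+\boldsymbol\Delta_1,\qquad \mathrm E_Q(\epsilon^3\mathbf X)=\boldsymbol\varpi_1,$$
where $(\boldsymbol\Delta_1,\boldsymbol\varpi_1)=(\boldsymbol\Delta,\boldsymbol\varpi)/(1-\pi_0)$. Define
$$q(\mathbf x)=\tfrac12(\mathbf x^\intercal\boldsymbol\Delta_1\mathbf x-\operatorname{tr}\boldsymbol\Delta_1),\qquad h=\epsilon^2-1-q(\mathbf X),$$
$$\kappa_1=\mathrm E_Qh^2,\qquad \mathbf a=\boldsymbol\varpi_1/\sqrt{\kappa_1},\qquad \boldsymbol\Gamma=\mathbf I+\boldsymbol\Delta_1-\mathbf a\mathbf a^\intercal.$$

Under $Q$, both $h$ and $\epsilon\mathbf X$ are uncorrelated with $\mathbf X\mathbf X^\intercal$, and $\mathrm E_Q(h\epsilon\mathbf X)=\boldsymbol\varpi_1$. Since $Q\ge\pi_0\gamma$, we have $\kappa_1\ge2\pi_0$ and
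$$\mathbf v^\intercal\boldsymbol\Gamma\mathbf v=\min_t\mathrm E_Q(\epsilon\mathbf v^\intercal\mathbf X-th)^2\ge\pi_0\|\mathbf v\|_2^2.$$
By (2.2), $\kappa_1$, $\|\mathbf a\|_2$ and $\|\boldsymbol\Gamma-\mathbf I\|_F$ are bounded.

Take independent $\mathbf X'\sim\gamma_p$, $\mathbf X^*\sim N(\mathbf 0,\boldsymbol\Gamma)$ and $Z\sim\gamma_1$. Put
$$A_t=[N(\mathbf 0,\boldsymbol\Gamma)\otimes\delta_{\sqrt t}],\qquad \Xi=\begin{pmatrix}\mathbf 0&\mathbf aZ\\ \mathbf a^\intercal Z&q(\mathbf X')+\sqrt{\kappa_1}Z\end{pmatrix}.$$
With $(\mathbf X,\epsilon)\sim Q$ independent of these, the two random matrices
$$\begin{pmatrix}\mathbf X\mathbf X^\intercal+\mathbf X^*\mathbf X^{*\intercal}&\epsilon\mathbf X\\ \epsilon\mathbf X^\intercal&\epsilon^2\end{pmatrix},\qquad \begin{pmatrix}\mathbf X'\mathbf X'^\intercal+\mathbf X^*\mathbf X^{*\intercal}&\mathbf X^*\\ \mathbf X^{*\intercal}&1\end{pmatrix}+\Xi \tag{B.5}$$
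have the same mean and covariance. This follows block by block from the identities above.

Rotating two independent rows gives
$$A_tA_u=A_{t+u}A_0. \tag{B.6}$$
This identity lets us reuse the auxiliary row $\mathbf X^*$ at every replacement.

The log density of $N(\mathbf 0,\boldsymbol\Gamma)$ with respect to $\gamma_p$ is a quadratic polynomial. It has bounded mean and variance under $N(\mathbf 0,\boldsymbol\Gamma)$. Hence $A_0$ and $A_1$ are tame, by (B.4).

*Step 2: realizing the shift $\Xi$.* We cannot add $\Xi$ directly, because that would violate the rank constraint on a Gram matrix. Instead we absorb it into the covariance of some Gaussian rows.

Split $n-m-2=N+N'$ with $|N-N'|\le1$. Let $S$ range over the space of symmetric matrices with zero upper left block and with off-diagonal block proportional to $\mathbf a$. This space has dimension at most two. Define $\nu_S=[N(\mathbf 0,\mathbf I+S/N)]$ if $\|S\|_F\le N/2$, and $\nu_S=\omega$ otherwise.

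Only a bivariate marginal of the normal law depends on $S$. So on this ball, the $k$-th derivative of $\nu_S$ in direction $\Xi$ has mass zero, and its density has $L^2(\omega)$ norm at most $C(\|\Xi\|_F/N)^k$ for $1\le k\le3$. Denote these derivatives by dots, and put $\psi_\Xi=N\dot\nu_S$. The second and third derivatives of $\nu^N$ are
$$N(N-1)\dot\nu^2\nu^{N-2}+N\ddot\nu\nu^{N-1},$$
$$N(N-1)(N-2)\dot\nu^3\nu^{N-3}+3N(N-1)\dot\nu\ddot\nu\nu^{N-2}+N\dddot\nu\nu^{N-1}.$$
Let $M_\Xi=\nu_S^2+\nu_S\psi_\Xi+\psi_\Xi^2/2$. For $\|S\|_F\le N/4$, Taylor's theorem and Lemma 1 give
$$\|(\nu_{S+\Xi}^N-M_\Xi\nu_S^{N-2})\omega^{N'}\|\le C(1+\|\Xi\|_F^3)n^{-3/2} \tag{B.7}$$
when $\|\Xi\|_F\le N/4$. For larger $\Xi$, the left side is at most $C(1+\|\Xi\|_F/\sqrt n)^2$, so (B.7) still holds.

The measure $\psi_\Xi$ is linear in $\Xi$, with mass zero and first moment $\Xi$. Therefore $M_\Xi-\nu_S^2\delta_\Xi$ has zero mass, zero first moment, and a second moment that is linear in $\Xi$. Convolution with a probability measure leaves these three moments unchanged. Since $\mathrm E\Xi=0$, (B.5) shows that
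$$D_S=[Q]A_0\nu_S^2-A_1\mathrm E\{[(\mathbf X',0)]M_\Xi\}$$
has order three.

The measure $D_S$ is also tame with four rows. Indeed, the expectation is a bounded linear combination of products in which $\mathbf X'$ is weighted by $1$, $q$ or $q^2$, and (B.4) applies to these weights. Lemma 1 and (B.7) now give, for $\|S\|_F\le N/4$,
$$\big\|\big([Q]A_0\nu_S^N-A_1\mathrm E\{[(\mathbf X',0)]\nu_{S+\Xi}^N\}\big)\omega^{N'}\big\|\le Cn^{-3/2}. \tag{B.8}$$

*Step 3: replacement.* Let $(\mathbf X_i',Z_i,\Xi_i)$ be IID copies of $(\mathbf X',Z,\Xi)$, and put $S_k=\sum_{i\le k}\Xi_i$. Define
$$\Lambda_k=[Q]^{m-k}A_0A_k\,\mathrm E\Big\{\nu_{S_k}^N\prod_{i\le k}[(\mathbf X_i',0)]\Big\}\,\omega^{N'}.$$
A fourth moment bound gives $\mathrm P(\|S_k\|_F>N/4)\le Cn^{-2}$. By (B.6), $A_0A_{k+1}=A_1A_k$. Conditioning on the first $k$ triples and applying (B.8) gives $\|\Lambda_k-\Lambda_{k+1}\|\le Cn^{-3/2}$.

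Also, $\Lambda_0=[Q]^mA_0^2\omega^{n-m-2}$, and $A_0^2-\omega^2$ is tame of order one. Hence
$$\|[Q]^m\omega^{n-m}-\Lambda_m\|\le Cn^{-1/2}.$$

*Step 4: identifying the limit.* The law $\Lambda_m$ is that of the Gram matrix of the following rows:

- the rows $(\mathbf X_1^*,0)$ and $(\mathbf X_2^*,\sqrt m)$;
- the $m$ rows $(\mathbf X_i',0)$;
- $N$ normal rows with covariance $\mathbf I+S_m/N$;
- $N'$ standard normal rows.

Condition on all $(\mathbf X_i',Z_i)$, and assume $\|S_m\|_F\le N/4$. Let $H=\sum_{i\le m}Z_i$, and let $s$ be the corner entry of $S_m$. Each of the $N$ rows has the form
$$\big(\mathbf x+\mathbf aH\xi/(N+s),\ \xi\big),$$
where $\xi\sim N(0,1+s/N)$. Here $\mathbf x$ is normal, independent of $\xi$, with covariance $\mathbf I-\mathbf a\mathbf a^\intercal H^2/\{N(N+s)\}$. By Pinsker's inequality, making all these $\mathbf x$ standard normal costs at most $CH^2n^{-3/2}$. The mean of this cost is $O(n^{-1/2})$.

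Condition also on the last columns $\boldsymbol\xi\in\mathbb R^N$ and $\boldsymbol\xi'\in\mathbb R^{N'}$ of the last two groups. Put $T=m+\|\boldsymbol\xi\|_2^2+\|\boldsymbol\xi'\|_2^2$. Rotate within each of these groups so that only one row has a nonzero last entry. This leaves $N+N'-2$ independent rows with law $\gamma_p\otimes\delta_0$.

Next rotate the two exceptional rows together with the two starred rows, so that only one of the four has a nonzero last entry. That row is $(\boldsymbol\zeta,\sqrt T)$, and
$$\boldsymbol\zeta\sim N\Big(\frac{\mathbf aH\|\boldsymbol\xi\|_2^2}{(N+s)\sqrt T},\ \mathbf I+\frac mT(\boldsymbol\Gamma-\mathbf I)\Big). \tag{B.9}$$

The Kullback–Leibler divergence of the four covariate vectors from $\gamma_p^{\otimes4}$ is unchanged by rotation. It is at most $C(1+H^2\|\boldsymbol\xi\|_2^2/N^2)$, which has bounded mean. By the chain rule, the conditional divergence of the other three vectors given $\boldsymbol\zeta$ also has bounded mean. For a probability density, $\mathcal E_1$ is bounded by a constant multiple of one plus this divergence. Lemma 1 in dimension $p$, with $d=1$, therefore lets us replace these three vectors by independent standard normal vectors at mean cost $Cn^{-1/2}$.

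After this replacement, $\mathbf W$ equals $\sum_{i\le m}\mathbf X_i'\mathbf X_i'^\intercal$ plus an independent $W_p(n-1-m,\mathbf I)$ matrix.

For normal laws with covariances bounded below by $\pi_0\mathbf I$, Pinsker's inequality gives
$$d_{TV}\{N(\boldsymbol\mu_1,\boldsymbol\Gamma_1),N(\boldsymbol\mu_2,\boldsymbol\Gamma_2)\}\le C(\|\boldsymbol\mu_1-\boldsymbol\mu_2\|_2+\|\boldsymbol\Gamma_1-\boldsymbol\Gamma_2\|_F).$$
We have $T\ge n/4$, $\mathrm E(T-n)^2\le Cn$, and $\|\boldsymbol\xi\|_2^2/(N+s)\sim\chi_N^2/N$. So (B.9) can be replaced, at mean cost $Cn^{-1/2}$, by
$$N\{\mathbf aH/\sqrt n,\ \mathbf I+(m/n)(\boldsymbol\Gamma-\mathbf I)\}.$$

The variable $H\sim N(0,m)$ is independent of $\mathbf W$. Integrating it out makes $\boldsymbol\zeta$ independent of $\mathbf W$, with law $N\{\mathbf 0,\mathbf I+(m/n)\boldsymbol\Delta_1\}$. Finally, $\mathrm E|m/n-(1-\pi_0)|\le n^{-1/2}$ and $(1-\pi_0)\boldsymbol\Delta_1=\boldsymbol\Delta$. Together with Lemma 2, this proves the theorem. ∎

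## B.5 Proof of Theorem 4

The EL statistic is not a function of $\mathbf G$, so we also need a bound on individual residuals.

**Lemma 3.** *Under Assumption 1, let $\mathbf d$ be any measurable vector-valued function of $\mathbf G$. Put $u_i=\mathbf d^\intercal\mathbf V_i/(\mathbf d^\intercal\mathbf G\mathbf d)^{1/2}$, with $0/0=0$. Then $\sum_iu_i^4=O_p(1/n)$.*

*Proof.* Use the coordinates of Section B.1. By symmetry, it is enough to sum over the first half of the sample. By Lemma 2, at total variation cost $o(1)$, we may replace the Gram matrix of the second half by a sum of two independent matrices. One is the Gram matrix of $N\ge cn$ standard normal rows, and the other is positive semidefinite.

Suppose first that $\mathbf V_i$ has law $\gamma$. Rotating it together with those $N$ rows leaves $\mathbf G$ unchanged. So $|u_i|$ is stochastically bounded by the absolute value of one coordinate of a uniform unit vector in $\mathbb R^{N+1}$. This gives $\mathrm P(Nu_i^2>x)\le2e^{-x/2}$.

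When $\mathbf V_i$ has law $P$, a change of measure gives, for $x\ge1$,
$$\mathrm P(Nu_i^2>x)\le P(dP/d\gamma>e^{x/4})+2e^{-x/4}\le Cx^{-3}.$$
Hence $\mathrm Eu_i^4\le Cn^{-2}$ after the replacement. ∎

For the rest of the proof, rescale so that $\sigma=\tau=1$. Write
$$\mathbb U=\mathbb X_{\setminus j},\qquad \boldsymbol\alpha^0=\boldsymbol\beta^0_{\setminus j},\qquad \mathbf y=\mathbb U\boldsymbol\alpha^0+\boldsymbol\epsilon.$$
Assumption 2(1) gives $|\beta_j^0|\le C$, and hence $\mathrm Ey_1^2\le C$. By Lemma 2 and (2.2), $\vartheta_j$ and $v_n$ lie in $[c,C]$.

For a convex penalty, the map from response to residual is monotone and 1-Lipschitz. Also, $\|\mathbf r\|_2\le\|\mathbf y\|_2$. At any coefficient vector with residual $\tilde{\mathbf r}$, the objective exceeds its minimum by at least $\|\tilde{\mathbf r}-\mathbf r\|_2^2/2$. By Theorem 2, $n/\|\mathbf r\|_2^2=O_p(1)$ also under $\mathrm P$.

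*Step 1: concentration of $\hat\rho$.* Work under $\mathrm P_0$. Choose $R_n\to\infty$ with $R_n=o(\sqrt n)$ such that, with probability tending to one, $\hat{\boldsymbol\alpha}$ lies in
$$\mathcal K=\{\boldsymbol\alpha:\|\boldsymbol\Sigma_{\setminus j,\setminus j}^{1/2}(\boldsymbol\alpha-\boldsymbol\alpha^0)\|_2\le R_n\}.$$
For $a,b\in[0,1]$, let
$$L(a,b)=\min_{\boldsymbol\alpha\in\mathcal K}\Big\{\frac{1+a}2\|(1+b)\boldsymbol\epsilon+\mathbb U(\boldsymbol\alpha^0-\boldsymbol\alpha)\|_2^2+\mathrm{pen}(\boldsymbol\alpha)\Big\}.$$
Since $\mathbf 0\in\mathcal K$ for large $n$, we have $L=O_p(n)$. The function $\sqrt L$ is $CR_n$-Lipschitz in the underlying standard normal variables. By Gaussian concentration, $L(a,b)/n$ is within $O_p(R_n/\sqrt n)$ of a nonrandom number.

When $\hat{\boldsymbol\alpha}\in\mathcal K$, the quadratic growth of the objective gives
$$\frac{a\|\mathbf r\|_2^2}{2(1+a)}\le L(a,0)-L(0,0)\le\frac{a\|\mathbf r\|_2^2}2,$$
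$$0\le L(0,b)-L(0,0)-b\boldsymbol\epsilon^\intercal\mathbf r\le\frac{b^2\|\boldsymbol\epsilon\|_2^2}2.$$
Take $a=b=(R_n/\sqrt n)^{1/2}$. Then $\|\mathbf r\|_2^2/n$ and $\boldsymbol\epsilon^\intercal\mathbf r/n$ are within $o_p(1)$ of nonrandom sequences. Hence $\hat\rho-\rho_n\xrightarrow{p}0$ for some nonrandom $\rho_n$. Theorem 2 gives the same under $\mathrm P$.

*Step 2: the numerator.* Let $\mathbf r^\circ=\boldsymbol\epsilon^\circ+\mathbb U\boldsymbol\delta$ be the residual obtained when $\boldsymbol\epsilon$ is replaced by $\boldsymbol\epsilon^\circ=\sqrt n\boldsymbol\epsilon/\|\boldsymbol\epsilon\|_2$. Then $\|\mathbf r-\mathbf r^\circ\|_2=O_p(1)$. Under $\mathrm P_0$, $\boldsymbol\eta$ is independent of both residual vectors, so $\boldsymbol\eta^\intercal(\mathbf r-\mathbf r^\circ)=O_p(1)$. This quantity is a function of $\mathbf G$, so the bound also holds under $\mathrm P$.

Use the covariate coordinates $(\eta,\mathbf X_{\setminus j})$, and partition $\boldsymbol\zeta$ and $\mathbf W$ accordingly. The vector $\boldsymbol\delta$ is a function of $(\boldsymbol\zeta_2,\mathbf W_{22})$, and
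$$\boldsymbol\eta^\intercal\mathbf r^\circ=\zeta_1(\sqrt n+\boldsymbol\zeta_2^\intercal\boldsymbol\delta)+\mathbf W_{12}\boldsymbol\delta,\qquad \|\mathbf r^\circ\|_2^2=(\sqrt n+\boldsymbol\zeta_2^\intercal\boldsymbol\delta)^2+\boldsymbol\delta^\intercal\mathbf W_{22}\boldsymbol\delta.$$
The cosine $\rho^\circ=(\sqrt n+\boldsymbol\zeta_2^\intercal\boldsymbol\delta)/\|\mathbf r^\circ\|_2$ equals $\rho_n+o_p(1)$.

By Theorem 3, we may give $(\boldsymbol\zeta,\mathbf W)$ its limiting law. Then $\zeta_1\sim N(0,\vartheta_j)$. Given $(\boldsymbol\zeta,\mathbf W_{22})$, the vector $\mathbf W_{21}$ has law $N(\mathbf 0,\mathbf W_{22})$. Therefore
$$\boldsymbol\eta^\intercal\mathbf r^\circ/\|\mathbf r^\circ\|_2=\rho^\circ\zeta_1+\{1-(\rho^\circ)^2\}^{1/2}Z,$$
where $Z\sim N(0,1)$ is independent of $\zeta_1$. This proves the first part of (4.2).

*Step 3: the denominator.* Put $\mathbf u=\mathbf r/\|\mathbf r\|_2$, taking $\mathbf u=\boldsymbol\epsilon/\|\boldsymbol\epsilon\|_2$ if $\mathbf r=\mathbf 0$. Fix $x>0$, and condition on $I=\{i:\eta_i^2>x\}$.

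The pairs $(\mathbf X_{i,\setminus j},\epsilon_i)$ in $I$ and in $I^c$ form two independent IID samples. Each has Gaussian covariates and conditionally centered errors. Each satisfies Assumption 1 with constants depending on $x$. Indeed, its conditional error density is an average of $f$ over $\eta$. Jensen's inequality then gives part (1), and Markov's inequality gives part (2).

By Theorem 2, the two Gram matrices are jointly contiguous with respect to a model in which $\boldsymbol\epsilon$ is independent of $\mathbb U$. In that model, rotations that fix $\boldsymbol\epsilon$ preserve the conditional law of $\mathbb U$. Hence
$$\mathbf u=\hat\rho\,\boldsymbol\epsilon/\|\boldsymbol\epsilon\|_2+(1-\hat\rho^2)^{1/2}\mathbf u',$$
where $\mathbf u'$ is uniform on the unit sphere of $\boldsymbol\epsilon^\perp$. It follows that
$$\sum_{i\in I}u_i^2=\hat\rho^2\sum_{i\in I}\epsilon_i^2/\|\boldsymbol\epsilon\|_2^2+(1-\hat\rho^2)|I|/n+o_p(1). \tag{B.10}$$
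All terms are functions of the two Gram matrices, so (B.10) holds under $\mathrm P$.

Integrate (B.10) over $x\in(0,K)$, using bounded convergence. The remaining tail satisfies
$$\sum_i(\eta_i^2-K)_+u_i^2\le\Big\{n^{-1}\sum_i(\eta_i^2-K)_+^2\Big\}^{1/2}\Big(n\sum_iu_i^4\Big)^{1/2}.$$
By Lemma 3, this is small in probability for large $K$. The corresponding tails on the right of (B.10) are small by the moment bounds. Thus
$$\sum_i\eta_i^2u_i^2=\rho_n^2\vartheta_j+1-\rho_n^2+o_p(1),$$
which is the second part of (4.2). Lemma 3 also gives $\max_i|\eta_iu_i|=O_p(n^{-1/4}\sqrt{\log n})$.

*Step 4: local alternatives.* Let $\mathbf r'=\mathbf r(\beta_j^0-t/\sqrt n)$. This is the residual for the response $\mathbf y+t\mathbb X_j/\sqrt n$. Since $\|\mathbf r'-\mathbf r\|_2=O_p(1)$, the last two conclusions of Step 3 also hold for $\mathbf r'$.

For a Lipschitz map $F$ and a standard normal vector $\mathbf Z$, the second order Stein formula (Bellec and Zhang, 2021) gives
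$$\mathrm E\{\mathbf Z^\intercal F(\mathbf Z)-\operatorname{div}F(\mathbf Z)\}^2\le\mathrm E\|F(\mathbf Z)\|_2^2+\mathrm E\|\nabla F(\mathbf Z)\|_F^2.$$
Let $\hat d$ be the divergence of the residual map at $\mathbf y+t\mathbb X_j/\sqrt n$. Under $\mathrm P_0$, apply the inequality first in $\boldsymbol\eta$ and then in $\boldsymbol\epsilon$. This yields
$$\boldsymbol\eta^\intercal(\mathbf r'-\mathbf r)=t\hat d/\sqrt n+O_p(1),\qquad \boldsymbol\epsilon^\intercal\mathbf r'=\hat d+O_p(\sqrt n).$$
Hence $\boldsymbol\eta^\intercal(\mathbf r'-\mathbf r)/\|\mathbf r\|_2=t\rho_n+o_p(1)$. By Theorem 2, this also holds under $\mathrm P$.

*Step 5: the EL expansion.* Put $z_i=\eta_ir_i'/(\sum_k\eta_k^2r_k'^2)^{1/2}$ and $Z_n=\sum_iz_i$. We have shown that
$$\max_i|z_i|\xrightarrow{p}0,\qquad Z_n-t\rho_n/\sqrt{v_n}\xrightarrow{d}N(0,1).$$
The $z_i$ take both signs with probability tending to one, since otherwise $|Z_n|\ge1/\max_i|z_i|$. The dual representation of EL (Owen, 2001) is
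$$-2\log\mathrm{EL}_n=2\max_\ell\sum_i\log(1+\ell z_i).$$
The objective is concave. It equals $\ell Z_n-\ell^2/2+o_p(1)$ uniformly on bounded sets. Therefore $-2\log\mathrm{EL}_n=Z_n^2+o_p(1)$. Undoing the scaling gives (4.3). ∎

## B.6 Proof of Theorem 5

*Verification of Assumption 2(3).* Work under $\mathrm P_0$. Comparing the objective with its value at zero gives $\|\mathbb U\hat{\boldsymbol\alpha}\|_2\le2\|\mathbf y\|_2$ and $\lambda\|\hat{\boldsymbol\alpha}\|_1=O_p(1)$. Theorem 1 of Raskutti et al. (2010) states that, with probability tending to one, every $\mathbf v$ satisfies
$$n^{-1/2}\|\mathbb U\mathbf v\|_2\ge\tfrac14\|\boldsymbol\Sigma_{\setminus j,\setminus j}^{1/2}\mathbf v\|_2-9\max_k\Sigma_{kk}^{1/2}\sqrt{\log p/n}\,\|\mathbf v\|_1.$$
Hence $\|\boldsymbol\Sigma_{\setminus j,\setminus j}^{1/2}(\hat{\boldsymbol\alpha}-\boldsymbol\alpha^0)\|_2=O_p(1)$.

The LASSO residual is the projection of $\mathbf y$ onto $\{\mathbf z:\|\mathbb U^\intercal\mathbf z\|_\infty\le n\lambda\}$. For a small constant $a\in(0,1)$, this set contains $a\boldsymbol\epsilon$ with probability tending to one. Also,
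$$\|\mathbf y\|_2^2-\|\mathbf y-a\boldsymbol\epsilon\|_2^2=(2a-a^2)n+o_p(n).$$
Thus, with probability tending to one,
$$\|\mathbf r\|_2\ge\|\mathbf y\|_2-\|\mathbf y-a\boldsymbol\epsilon\|_2\ge c\sqrt n.$$

*Effect of estimating $\mathbf w^0$.* Under $\mathrm P$, let $e_i=m_i(\beta_j^0-t/\sqrt n)-\eta_ir_i'$. The LASSO optimality conditions and (4.4) give
$$\Big|\sum_ie_i\Big|\le n\lambda\|\hat{\mathbf w}-\mathbf w^0\|_1=o_p(\sqrt n).$$
Since $p\ge n$, we have $\max_{i,k}X_{ik}^2=O_p(\log p)$. Therefore
$$\sum_ie_i^2\le\|\hat{\mathbf w}-\mathbf w^0\|_1^2\max_{i,k}X_{ik}^2\,\|\mathbf r'\|_2^2=o_p(n).$$
The sum $\sum_i\eta_i^2r_i'^2$ is of exact order $n$ in probability, so Step 5 applies unchanged.

*Lower bound on $\rho_n$.* Work again under $\mathrm P_0$. Let $\hat{\boldsymbol\alpha}^{(1)}$ be the fit that omits observation 1, and put $D=\mathbf X_{1,\setminus j}^\intercal(\boldsymbol\alpha^0-\hat{\boldsymbol\alpha}^{(1)})$. The prediction error bound above applies to this fit, so $D=O_p(1)$.

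Given everything except $\epsilon_1$, we have $r_1=\phi(\epsilon_1)$. The function $\phi$ is nondecreasing and 1-Lipschitz, and $\phi(-D)=0$. Let $\mathrm E_1$ integrate over $\epsilon_1$. If $|\epsilon_1|\le K$ and $|D|\le K$, Stein's identity gives
$$|r_1|\le\int_{-K}^K\phi'\le C_K\mathrm E_1\phi'(\epsilon_1)=C_K\mathrm E_1(\epsilon_1r_1).$$
The last conditional expectation is always nonnegative.

The vector $\mathbf r$ is spherically distributed, and $\|\mathbf r\|_2\ge c\sqrt n$ with probability tending to one. Hence $|r_1|\ge c'$ with probability at least $1/2$, for a constant $c'>0$. Taking $K$ large gives $\mathrm E(\boldsymbol\epsilon^\intercal\mathbf r)/n\ge c''>0$. On the other hand, the Cauchy–Schwarz inequality gives $\mathrm E(\boldsymbol\epsilon^\intercal\mathbf r)/n\le C(\mathrm E\hat\rho_+^2)^{1/2}$. Therefore $\liminf\rho_n>0$. ∎
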